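# Identifying non-random missing data mechanisms in metabolomics without instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mass spectrometry tends to miss metabolites when they are scarce, and each metabolite has its own detection curve. These curves are usually learned from instruments or from a model for the intensities. We show that they can instead be learned from the assumption that, across metabolites, the curve is independent of the intensity distribution. We assume that the intensity densities are positive, continuous and range over a compact set. Suppose first that the curves are location-scale transforms of a link that is logistic or has regularly varying tails, and that the location and scale have a positive continuous density on a bounded connected region. Then the observed data determine the link, the distribution of the curves and the distribution of the intensity densities. Suppose instead that the curves range over any compact non-crossing family. Then every individual curve is determined up to one common factor, which equals one under a completeness condition. For a known link of the above kind, a smooth parametric prior on a known rectangle and a moment condition, we construct an estimator of the prior that is asymptotically normal at the square root of the number of metabolites, whatever the dependence between their intensities. It recovers the complete-data Gram matrix without any fully observed metabolite. A Dirichlet process example shows that independence alone is not enough.

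## 1. Introduction

An untargeted metabolomics experiment measures on the order of a thousand metabolites in each sample and fails to report many of the values. Weak signals are the most likely to be lost, so the data are missing not at random (MNAR). McKennan, Ober and Nicolae [13] model the probability of detecting metabolite $g$ at log-intensity $y$ as $\Psi\{\alpha_g(y-\delta_g)\}$ for a known link $\Psi$, and leave the distribution of $y$ unspecified. The data on one metabolite then cannot determine $(\alpha_g,\delta_g)$. They therefore estimate latent factors from the nearly complete metabolites, use these as instruments, and pool the resulting estimates through a prior. Pooling reduces variance, but identification rests on the instruments and on knowing $\Psi$.

Other approaches need similar inputs. Some require an instrument, or dependence among the outcomes [3, 12, 22, 23]. Others require a normal, normal mixture or Gaussian factor model [14, 17, 19], or fit one curve to all analytes [11]. The successor [24] of [13] retains the known link and the instruments. Some input is unavoidable, because for a single data set every MNAR model has an ignorable counterpart that fits equally well [15].

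A metabolomics experiment, however, is a large collection of parallel data sets. We show that the hierarchical model can itself supply the identification. Our main assumption is that a metabolite's detection curve is drawn independently of its intensity distribution, as in the simulations of [13]. We also assume that the intensity densities lie in an unknown compact set of positive continuous densities. We prove the following.

(a) In the location-scale model, the link, the prior and the distribution of the intensity densities are jointly identified. The true link must be logistic or have regularly varying tails, and the prior must have a positive continuous density on an unknown bounded connected region (Theorem 4.1).

(b) For an arbitrary compact family of non-crossing curves, each individual metabolite's curve and density are identified up to one common reweighting. We characterize when this reweighting is trivial (Theorem 4.2).

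(c) For a known link and a regular parametric prior on a known rectangle, the prior can be estimated at rate $p^{-1/2}$ from $p$ metabolites under a moment condition. The number of samples may grow arbitrarily slowly, and latent factors are allowed but not needed (Theorem 5.1).

Prior independence between the data parameter and the missingness parameter is Rubin's distinctness condition [18], which was introduced to justify ignoring the mechanism. Parametric hierarchical models for non-ignorable non-response are well established in small area estimation [16, 20]. The work closest in spirit to ours uses independent mechanisms across many environments to learn causal structure [6] or to detect hidden confounding [9]. We borrow from it the idea that different observations from one environment are informative about each other. Those papers derive conditional independence relations, whereas we recover the distribution of values that were never observed.

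Section 2 describes the model and Section 3 outlines the argument. Sections 4, 5 and 6 treat identification, estimation of the prior and recovery of complete-data quantities. All proofs are in the Supplement.

## 2. Notation and problem set-up

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$. Continuous functions on $\mathbb R$ carry the topology of locally uniform convergence. An *intensity density* is a strictly positive continuous probability density on $\mathbb R$. A *curve* is a continuous function $\mathbb R\to(0,1]$. A *link* is a continuous, strictly increasing distribution function on $\mathbb R$. For sets of functions, $\mathcal F\Pi=\{f\pi:f\in\mathcal F,\pi\in\Pi\}$. For laws $\Lambda,\Gamma$ of random functions, $\Lambda\circ\Gamma$ is the law of the product of independent draws.

### 2.2. A hierarchical model for the data

Let $y_{gi}$ be the log-intensity of metabolite $g\in[p]$ in sample $i\in[n]$, let $Y=(y_{gi})$, and let $r_{gi}$ indicate that $y_{gi}$ is observed. Metabolite $g$ has intensity density $f_g$ and curve $\pi_g$, where

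$$\mathbb P(r_{gi}=1\mid y_{gi},\pi_g)=\pi_g(y_{gi}).$$

Knowing the distribution of $(r_{gi},r_{gi}y_{gi})$ is equivalent to knowing the sub-density

$$q_g=f_g\pi_g .$$

Many samples reveal each $q_g$, and many metabolites reveal how $q_g$ varies. We therefore call a quantity *identified* if it is determined by the law of $q_g$ across metabolites. This law contains no information on covariates or on dependence between metabolites, so no instrument is involved.

**Assumption 2.1.** The density $f_g\sim\Lambda$ and the curve $\pi_g\sim\Gamma$ are independent. The support of $\Lambda$ is a compact set $\mathcal F$ of intensity densities, and the support of $\Gamma$ is a compact set $\Pi$ of curves.

The law of $q_g$ is then $\Lambda\circ\Gamma$, and the problem is to recover its two factors.

**Remark 2.1.** The set $\mathcal F$ is unknown and may be infinite-dimensional. One example is the factor model $y_{gi}=x_i^{T}\beta_g+c_i^{T}\ell_g+e_{gi}$ of [13] with i.i.d. $(x_i,c_i)$ of any distribution, bounded coefficients, and independent normal errors whose variances are bounded away from $0$ and $\infty$.

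**Remark 2.2.** The curves need some structure. If every $q_g$ lies below a fixed intensity density $f_0$, then $f_g\equiv f_0$ and $\pi_g=q_g/f_0$ always satisfy Assumption 2.1.

## 3. A road map of the argument

On the log scale, $\Lambda\circ\Gamma$ is a convolution of two unknown laws. Such blind deconvolution problems often have a unique solution in more than one dimension [10], but not always. We have one additional constraint: each $f_g$ integrates to one. If $\pi_1>\pi_2$, it follows that $f\pi_1=\tilde f\pi_2$ is impossible for densities $f,\tilde f$. In a population with only these two curves, $q_g$ reveals which curve was used.

We reduce the location-scale model to this case by reweighting metabolites in proportion to $\prod_j q_g(y_j)^{z_j}$. These weights are observable and preserve the independence of $f_g$ and $\pi_g$. We show that they can be chosen to concentrate the prior on two prescribed, nearly ordered curves. Doing so for enough pairs determines first the link and then the prior.

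Estimation uses a simpler fact. Given $Y$, the probability that several entries of a row are all observed depends only on their values and on the prior. Inverting these probabilities gives moment conditions, and the identification theorem shows that they have a unique, non-degenerate solution.

## 4. Identifying the missingness mechanisms

### 4.1. Location-scale curves with an unknown link

Let $\theta=(\alpha,\delta)\in(0,\infty)\times\mathbb R$, and suppose

$$\pi_g=\pi_{\theta_g},\qquad \pi_\theta(y)=\Psi\{\alpha(y-\delta)\},\qquad\theta_g\sim G. \tag{4.1}$$

**Assumption 4.1.** There is a connected open set $U$, equal to the interior of its closure and with compact closure in $(0,\infty)\times\mathbb R$, such that $G$ has a density that is positive and continuous on $U$ and zero elsewhere.

**Assumption 4.2.** The link $\Psi$ is logistic, or there are $\nu_-,\nu_+>0$ such that for all $x>0$, as $L\to\infty$,

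$$\frac{\Psi(-Lx)}{\Psi(-L)}\to x^{-\nu_-},\qquad\frac{1-\Psi(Lx)}{1-\Psi(L)}\to x^{-\nu_+}.$$

**Remark 4.1.** The second case places no restriction on the link over any bounded interval. It includes every $t$ distribution, and hence the default link of [13].

**Theorem 4.1.** Let $(\Psi,G,\Lambda)$ and $(\tilde\Psi,\tilde G,\tilde\Lambda)$ be two models of the form (4.1) that satisfy Assumptions 2.1 and 4.1. Let $\Psi$ satisfy Assumption 4.2 and let $\tilde\Psi$ be any link. If the two models give the same law for $q_g$, then $\tilde\Psi(x)=\Psi(ax+b)$ for some $a>0$ and $b\in\mathbb R$, and

$$\tilde\Gamma=\Gamma,\qquad\tilde\Lambda=\Lambda .$$

In particular, $\tilde G=G$ when the location and scale of the link are fixed so that $\tilde\Psi=\Psi$.

The theorem identifies the joint law of $(f_g,\pi_g,q_g)$, and therefore the posterior distribution of any feature of $f_g$ given $q_g$. It does not say that $q_g$ determines $f_g$.

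### 4.2. Non-crossing curves of unspecified form

Call $\Pi$ *non-crossing* if any two of its members satisfy $\pi\le\pi^*$ everywhere or $\pi\ge\pi^*$ everywhere. Examples are $\Psi(y-\delta_g)$ for any link, and constant curves, which describe data missing completely at random (MCAR). A compact non-crossing set has a greatest element $\pi_{\max}$, because the compact sets $\{\pi^*\in\Pi:\pi^*\ge\pi\}$ are nested.

**Theorem 4.2.** Let $(\Lambda,\Gamma)$ and $(\tilde\Lambda,\tilde\Gamma)$ satisfy Assumption 2.1 with non-crossing supports $\Pi,\tilde\Pi$, and suppose they give the same law for $q_g$. Then there is a continuous function $u$ with

$$u\ge\pi_{\max},\qquad\int uf=1\quad\text{for all }f\in\mathcal F, \tag{4.2}$$

such that for all $(f,\pi)\in\mathcal F\times\Pi$ and $(\tilde f,\tilde\pi)\in\tilde{\mathcal F}\times\tilde\Pi$,

$$f\pi=\tilde f\tilde\pi\quad\Longrightarrow\quad\tilde f=uf,\quad\tilde\pi=\pi/u .$$

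Conversely, every continuous solution of (4.2) defines such a second model. Hence every metabolite's density and curve are identified if and only if $u\equiv1$ is the only solution of (4.2).

**Remark 4.2.** The last condition holds if $\pi_{\max}\equiv1$. It also holds if $\mathcal F$ is a complete family, for example if it contains normal densities with a common variance and an interval of means. Condition (4.2) is exactly the ambiguity that would remain if all metabolites shared the curve $\pi_{\max}$, so heterogeneity adds none. The proof uses independence only to ensure that the support of $(f_g,\pi_g)$ is a product.

### 4.3. Independence alone is not enough

The next example drops both compactness and the existence of densities. Write $\mathrm{DP}(a)$ for the Dirichlet process with parameter measure $a$.

**Proposition 4.1.** Let $a$ be a compactly supported measure on $\mathbb R$ with finite mass $A$, and let $0<\lambda<A$. Let $P\sim\mathrm{DP}(a)$ and $\pi(y)=(1+e^{\delta-y})^{-1}$, where $\delta$ is independent of $P$ and has density proportional to

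$$\exp\Big\{\lambda\delta-\int\log(1+e^{\delta-y})\,a(dy)\Big\}.$$

Then the random measure $\pi P$ has the same law as $S\tilde P$. Here $S\sim\mathrm{Beta}(A-\lambda,\lambda)$ is independent of $\tilde P$, and the law of $\tilde P$ has density proportional to $(\int e^{-y}d\tilde P)^{-\lambda}$ with respect to $\mathrm{DP}(a)$.

A population of logistic MNAR mechanisms can thus be indistinguishable from a population of MCAR mechanisms, although both are non-crossing and independent of the data distribution. Dirichlet laws play a similar exceptional role in the parameter independence theorem of [5].

## 5. Estimating the prior when the link is known

### 5.1. Moment conditions

We now treat the $f_g$ as fixed and allow the rows of $Y$ to be dependent.

**Assumption 5.1.** Model (4.1) holds with a known link that satisfies Assumption 4.2, and the following hold.

(i) The prior has density $\gamma_\eta$ on a known compact rectangle $\Theta\subset(0,\infty)\times\mathbb R$. The parameter $\eta$ lies in a compact convex set $\mathcal H\subset\mathbb R^d$, and the true value $\eta_0$ is interior. The function $\gamma_\eta(\theta)$ is positive, and it and its first two $\eta$-derivatives are jointly continuous. The map $\eta\mapsto\gamma_\eta$ is injective, and the components of $\nabla\gamma_{\eta_0}$ are linearly independent.

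(ii) The columns of $Y$ are i.i.d., and $y_{gi}$ has density $f_g$. The sequence $f_1,f_2,\dots$ lies in a compact set $\mathcal F$ of intensity densities, and its empirical distribution converges weakly to some $\Lambda$.

(iii) The $\theta_g$ are i.i.d. with density $\gamma_{\eta_0}$ and are independent of $Y$. Given $Y$ and the $\theta_g$, the $r_{gi}$ are independent $\mathrm{Bernoulli}\{\pi_{\theta_g}(y_{gi})\}$ variables.

(iv) For $W(y)=1/\min_{\theta\in\Theta}\pi_\theta(y)$, we have $B=\sup_{f\in\mathcal F}\int(1+y^4)W(y)^2f(y)\,dy<\infty$.

**Remark 5.1.** Item (i) covers the bivariate normal prior for $(\log\alpha,\delta)$ in [13], truncated to $\Theta$. Item (ii) permits strong, weak or no latent factors. Item (iv) holds for uniformly sub-Gaussian intensities.

Define the joint detection probability

$$\bar\pi_\eta(y_1,\dots,y_k)=\int_\Theta\prod_{j=1}^k\pi_\theta(y_j)\,\gamma_\eta(\theta)\,d\theta ,$$

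which equals $1$ when $k=0$. Enumerate the pairs $(k,t)$ with $k\ge0$ and $t\in\mathbb Q^k$ so that the $m$th pair has $k<m$. For the $m$th pair and $k+1$ samples of one metabolite, let

$$h_m(\eta)=\prod_{j=1}^k r_jI(y_j\le t_j)\left\{\frac{r_{k+1}}{\bar\pi_\eta(y_1,\dots,y_{k+1})}-\frac1{\bar\pi_\eta(y_1,\dots,y_k)}\right\}. \tag{5.1}$$

This involves observed intensities only, and $\mathbb E\{h_m(\eta_0)\mid Y\}=0$.

### 5.2. The estimator and its distribution

Choose $M\le n$ with $M\to\infty$. For $m\le M$, let $V_{gm}(\eta)$ be the average of $h_m(\eta)/\sqrt{m!}$ over all ordered tuples of distinct samples of metabolite $g$. Set $V_{gm}=0$ for $m>M$, and regard $V_g=(V_{gm})_{m\ge1}$ as an element of $\ell^2$. Our generalized method of moments estimator [7] is

$$\hat\eta\in\arg\min_{\eta\in\mathcal H}\|H(\eta)\|,\qquad H(\eta)=p^{-1}\sum_{g=1}^pV_g(\eta).$$

**Theorem 5.1.** Under Assumption 5.1, as $n,p\to\infty$ at any relative rate,

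$$p^{1/2}(\hat\eta-\eta_0)\xrightarrow{d}N_d(0,\Sigma),$$

where $\Sigma$ is the finite matrix in (S5.2).

The theorem applies to the global minimizer. Identification and the rank condition on the moments are both proved from Assumption 5.1.

## 6. Recovering latent factors and mean intensities

Principal components estimates of the latent factors are functions of the Gram matrix $p^{-1}Y^{T}Y$. We estimate this matrix by $\hat S$, where for $i\ne j$,

$$\hat S_{ij}=\frac1p\sum_{g}\frac{r_{gi}r_{gj}y_{gi}y_{gj}}{\bar\pi_{\hat\eta}(y_{gi},y_{gj})},\qquad\hat S_{ii}=\frac1p\sum_g\frac{r_{gi}y_{gi}^2}{\bar\pi_{\hat\eta}(y_{gi})}.$$

**Corollary 6.1.** Under Assumption 5.1, $n^{-1}\|\hat S-p^{-1}Y^{T}Y\|_F=O_P(p^{-1/2})$ as $n,p\to\infty$.

Suppose the gap after the $K$th eigenvalue of $(np)^{-1}Y^{T}Y$ is bounded away from zero. By the Davis–Kahan theorem [2], the leading $K$-dimensional eigenspace of $\hat S$ is then within $O_P(p^{-1/2})$ of its complete-data counterpart. No metabolite needs to be fully observed.

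For the logistic link, let

$$\hat\mu_g(\alpha)=\frac1n\sum_ir_{gi}y_{gi}+\Big(1-\frac1n\sum_ir_{gi}\Big)\frac{\sum_ir_{gi}y_{gi}e^{-\alpha y_{gi}}}{\sum_ir_{gi}e^{-\alpha y_{gi}}}.$$

Fix $\tau\in(0,1)$, and let $\hat a_1<\hat a_2$ be the $\tau/2$ and $1-\tau/2$ quantiles of $\alpha$ under $\gamma_{\hat\eta}$.

**Corollary 6.2.** Under Assumption 5.1 with the logistic link, for every fixed $g$, as $n,p\to\infty$,

$$\mathbb P\Big\{\hat\mu_g(\hat a_2)\le\int yf_g(y)\,dy\le\hat\mu_g(\hat a_1)\Big\}\to1-\tau .$$

The probability averages over $\theta_g$ but holds $f_g$ fixed. The interval does not shrink to a point. It is a sensitivity interval in which the range of the sensitivity parameter has been learned from the data.

## 7. Discussion

Under our assumptions, variation between metabolites can replace an instrument, and for identification it can also replace knowledge of the link. The arguments apply equally to other collections of parallel incomplete data sets.

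There are several limitations. Independence of curves and intensity distributions is a substantive assumption, and may be more credible within chemical classes. Our compactness conditions exclude untruncated normal priors, and Assumption 4.2 excludes a probit truth. Theorems 4.1 and 4.2 give no rates, and their proofs use rare metabolites, so fully nonparametric estimation may be slow. We have not studied the efficiency or finite-sample behavior of $\hat\eta$. Finally, separating covariate effects from latent confounders still requires a further assumption, such as the sparsity used in [13].

# Supplemental material

## S1. Notation

Write $\psi=\log\Psi$ and $\psi_\theta=\log\pi_\theta$, and let $\varepsilon_x$ be the point mass at $x$. A *slice* is a set of parameters with a common $\alpha$. The *transform* of a compactly supported finite measure $m$ on $(0,\infty)\times\mathbb R$ is the function $y\mapsto\int\psi_\theta(y)\,m(d\theta)$.

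Let $\Theta$ be a compact rectangle in $(0,\infty)\times\mathbb R$. Two distinct points $\theta_1,\theta_2\in\Theta$ form an *edge* if no other probability measure on $\Theta$ has the same transform as $(\varepsilon_{\theta_1}+\varepsilon_{\theta_2})/2$.

In Sections S2 and S3, $y_1,y_2,\dots$ is a fixed dense sequence in $\mathbb R$. For $z\in\mathbb R^k$ and a compactly supported law $\Lambda$ of a positive function $f$, the *tilt* $\Lambda^z$ has density proportional to $\prod_{j\le k}f(y_j)^{z_j}$ with respect to $\Lambda$. We define $G^z$ in the same way, using $\pi_\theta$. Since the weights are multiplicative,

$$(\Lambda\circ\Gamma)^z=\Lambda^z\circ\Gamma^z. \tag{S1.1}$$

## S2. Concentrating the prior on two curves

As in the identifiability theory for mixtures [21], we use the tails of the link to separate parameters.

**Lemma S2.1.** Suppose Assumption 4.2 holds.

(a) If two non-zero, finite, compactly supported positive measures are each carried by a slice and have the same transform, they are equal.

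(b) If $\theta_1\neq\theta_2$ are interior points of $\Theta$ on one slice, then every pair sufficiently close to $(\theta_1,\theta_2)$, including that pair, is an edge.

*Proof for the logistic link.* For $y$ larger than every $\delta$ in the support of $m$,

$$\psi_\theta(y)=\sum_{k\ge1}(-1)^kk^{-1}e^{k\alpha\delta}e^{-k\alpha y}.$$

By uniqueness of Laplace transforms, the transform of $m$ determines the signed measure

$$\sum_{k\ge1}(-1)^kk^{-1}\int e^{k\alpha\delta}\,\varepsilon_{k\alpha}\,m(d\theta).$$

Let $\alpha_*$ be the smallest $\alpha$ in the support of $m$. On $(0,2\alpha_*)$ only $k=1$ contributes. The transform therefore determines $\alpha_*$ and the $\alpha$-marginal of $e^{\alpha\delta}m$ on that interval. If $m$ is carried by a slice, it also determines $\int e^{k\alpha_*\delta}dm$ for all $k\ge1$. Part (a) follows from the Weierstrass theorem.

Next,

$$\psi_{(\alpha,\delta)}(y)=\alpha(y-\delta)+\psi_{(\alpha,-\delta)}(-y),$$

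and the last term vanishes as $y\to-\infty$. The transform thus determines $\int\alpha\,dm$, $\int\alpha\delta\,dm$ and the transform of the reflection of $m$ in $\delta$. It consequently determines the $\alpha$-marginal of $e^{-\alpha\delta}m$ on $(0,2\alpha_*)$.

We show that every pair of distinct points with $\alpha_1\le\alpha_2<2\alpha_1$ is an edge. Let the probability measure $m$ have the transform of $(\varepsilon_{\theta_1}+\varepsilon_{\theta_2})/2$. Then $\alpha_*=\alpha_1$ and $\int\alpha\,dm=(\alpha_1+\alpha_2)/2$. If $\alpha_1=\alpha_2$, then $m$ is carried by a slice and (a) applies.

Otherwise, $m$ is carried by $\{\alpha=\alpha_1\}\cup\{\alpha=\alpha_2\}\cup\{\alpha\ge2\alpha_1\}$. Its restriction $m_j$ to the slice $\alpha=\alpha_j$ satisfies $\int\cosh\{\alpha_j(\delta-\delta_j)\}\,dm_j=1/2$. Hence its mass $|m_j|$ is at most $1/2$, with equality only if $m_j=\varepsilon_{\theta_j}/2$. Finally,

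$$0=\int\alpha\,dm-\frac{\alpha_1+\alpha_2}2\ge\sum_{j=1}^2\Big(\frac12-|m_j|\Big)(2\alpha_1-\alpha_j),$$

which forces equality for both $j$. ∎

*Proof for regularly varying tails.* Use the coordinates $(s,\delta)$ with $s=1/\alpha$, and write $\nu=\nu_+$. For $\xi\in C_c^\infty(\mathbb R)$, the function

$$F_\xi(s,\delta)=\int\xi(y)\psi_\theta(y)\,dy=s\int\xi(\delta+sx)\psi(x)\,dx$$

is smooth. Let $\mathcal E$ be the closure of the space of these functions in $C^\infty\{(0,\infty)\times\mathbb R\}$. Measures with equal transforms give equal integrals to every member of $\mathcal E$.

*Step 1: functions supplied by the tails.* Let $\chi$ be a smooth probability density supported in $[1,2]$, and put

$$A_L(s,v)=s\int\chi(sx+v)\frac{\psi(Lx)}{\psi(L)}\,dx,$$

$$B_L(s,v)=s\int\chi(sx-v)\{\psi(-Lx)-\psi(-L)\}\,dx .$$

Both $A_L(s,\delta/L)$ and $\psi(-L)+B_L(s,\delta/L)$ have the form $F_\xi$.

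By Assumption 4.2, $\psi(Lx)/\psi(L)\to x^{-\nu}$ and $\psi(-Lx)-\psi(-L)\to-\nu_-\log x$. Monotonicity makes both limits locally uniform in $x>0$. Derivatives in $(s,v)$ fall on $s\chi$, so in $C^\infty\{(0,\infty)\times(-1,1)\}$,

$$A_L\to s^\nu a(v),\qquad B_L\to\nu_-\log s-b(v),$$

where $a(v)=\int\chi(t)(t-v)^{-\nu}dt$ and $b(v)=\nu_-\int\chi(t)\log(t+v)\,dt$. Note that $a^{(j)}(0)>0$ for all $j\ge0$, and $b'(0)>0$.

Dividing $\psi(-L)+B_L(s,\delta/L)$ by $\psi(-L)\to-\infty$ shows that $1\in\mathcal E$. The two limits then give $\log s\in\mathcal E$ and $s^\nu\in\mathcal E$.

*Step 2: a duality statement.* Let $\theta_j=(s_0,\delta_j)$ with $\delta_1\ne\delta_2$. Let $T$ be a compactly supported Schwartz distribution on $\mathbb R$, and suppose

$$\mathcal L(F)=\langle T,F(s_0,\cdot)\rangle+c_1\partial_sF(\theta_1)+c_2\partial_sF(\theta_2)$$

vanishes on $\mathcal E$. We claim that $T=0$ and $c_1=c_2=0$.

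Taking $F=1$ and $F=\log(s/s_0)$ gives $\langle T,1\rangle=0$ and $c_1+c_2=0$. So $\mathcal L$ annihilates every smooth function of $s$ alone. It therefore annihilates the $C^\infty$ limits

$$L\{A_L(s,\delta/L)-A_L(s,0)\}\to a'(0)s^\nu\delta,\qquad L\{B_L(s,\delta/L)-B_L(s,0)\}\to-b'(0)\delta .$$

Hence $\mathcal L\{(s^\nu-s_0^\nu)\delta\}=0$. This gives $c_1\delta_1+c_2\delta_2=0$, so $c_1=c_2=0$.

Now suppose $T$ annihilates polynomials of degree less than $j$. Subtract from $A_L(s_0,\delta/L)$ its Taylor polynomial of degree $j-1$ at $\delta=0$, and multiply by $L^j$. The result is annihilated by $T$ and converges in $C^\infty$ to $s_0^\nu a^{(j)}(0)\delta^j/j!$. By induction $T$ annihilates all polynomials, so $T=0$.

This proves (a). The functions $1$ and $\log s$ show that the two measures lie on the same slice, and we may take $T$ to be their difference.

*Step 3: a non-negative function with two zeros.* Let $I$ be the $\delta$-range of $\Theta$. By Step 2 and the Hahn–Banach theorem, the map

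$$F\mapsto\big(F(s_0,\cdot),\ \partial_sF(\theta_1),\ \partial_sF(\theta_2)\big)$$

sends $\mathcal E$ to a dense subspace of $C^2(I)\times\mathbb R^2$. Let $J(F)\in\mathbb R^6$ list the values and gradients of $F$ at $\theta_1,\theta_2$. Then $J$ is onto, and is bijective on some six-dimensional subspace $\mathcal E_0\subset\mathcal E$.

Approximate $\big((\delta-\delta_1)^2(\delta-\delta_2)^2,0,0\big)$ and correct by a small element of $\mathcal E_0$. This gives $F_1\in\mathcal E$ such that $J(F_1)=0$, $\partial_\delta^2F_1(\theta_j)>0$ and $F_1(s_0,\cdot)>0$ on $I\setminus\{\delta_1,\delta_2\}$.

The function $\phi(s)=(s/s_0)^\nu-1-\nu\log(s/s_0)$ belongs to $\mathcal E$. It is positive except at $s_0$, where $\phi=\phi'=0$ and $\phi''>0$. For large $C$, the function $F=F_1+C\phi$ has positive definite Hessians at $\theta_1,\theta_2$. It is therefore positive on punctured open balls around them, and remains so when $C$ increases. Outside these balls, the subset of $\Theta$ on which $F_1\le0$ is compact and misses the slice $s=s_0$. Increasing $C$ thus makes $F>0$ on $\Theta\setminus\{\theta_1,\theta_2\}$.

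*Step 4: perturbation.* For a nearby pair $(\theta_1^*,\theta_2^*)$, the corresponding map $J^*$ is still bijective on $\mathcal E_0$. Subtract an element of $\mathcal E_0$ from $F$ to obtain $F^*$ with $J^*(F^*)=0$. As the pair approaches $(\theta_1,\theta_2)$, $F^*\to F$ in $C^2(\Theta)$. So $F^*$ is eventually strictly convex on fixed small balls around $\theta_1,\theta_2$ and positive on the rest of $\Theta$. It is then non-negative and vanishes only at $\theta_1^*,\theta_2^*$.

A probability measure on $\Theta$ with the transform of $(\varepsilon_{\theta_1^*}+\varepsilon_{\theta_2^*})/2$ integrates $F^*$ to zero, so it is carried by the pair. Its weights are $1/2$ because $\psi_{\theta_1^*}\ne\psi_{\theta_2^*}$. ∎

**Lemma S2.2.** Let $G$ be a probability measure on $\Theta$ whose support contains an edge $\{\theta_1,\theta_2\}$. There are $z_k\in\mathbb R^k$ such that $G^{z_k}\to(\varepsilon_{\theta_1}+\varepsilon_{\theta_2})/2$ weakly.

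*Proof.* Let $v(\theta)\in\mathbb R^k$ have entries $\psi_\theta(y_j)-\{\psi_{\theta_1}(y_j)+\psi_{\theta_2}(y_j)\}/2$, and put $c(z)=\log\int e^{z^{T}v}dG$. Since $v(\theta_1)=-v(\theta_2)$, one of the numbers $z^{T}v(\theta_j)$ is non-negative. Neighborhoods of both points have positive mass, so $c(z)\ge-\|z\|/(2k)-C_k$ for some constant $C_k$.

Thus $c(z)+\|z\|/k$ attains its minimum at some $z_k$, where

$$\Big\|\int v\,dG^{z_k}\Big\|=\|\nabla c(z_k)\|\le1/k .$$

Every weak limit point of $G^{z_k}$ has the transform of $(\varepsilon_{\theta_1}+\varepsilon_{\theta_2})/2$ at each $y_j$, and hence everywhere by continuity. The definition of an edge completes the proof. ∎

## S3. Proof of Theorem 4.1

Choose a rectangle $\Theta$ that contains the supports of both priors in its interior. Given any sequence of tilts, compactness provides a subsequence along which the tilts of $\Lambda,\Gamma,\tilde\Lambda,\tilde\Gamma$ all converge weakly. By (S1.1) and continuity of multiplication, the limits satisfy

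$$\Lambda_*\circ\Gamma_*=\tilde\Lambda_*\circ\tilde\Gamma_* . \tag{S3.1}$$

Each limit is carried by the support of the corresponding original law.

*Step 1: ratios of ordered curves are shared.* Let $\theta_j=(\alpha,\delta_j)\in U$ with $\delta_1<\delta_2$, and put $\Delta=\psi_{\theta_1}-\psi_{\theta_2}>0$. By Lemmas S2.1 and S2.2, (S3.1) holds with $\Gamma_*$ uniform on $\{\pi_{\theta_1},\pi_{\theta_2}\}$. Taking supports and logarithms gives

$$\mathcal A+\{\psi_{\theta_1},\psi_{\theta_2}\}=\tilde{\mathcal A}+\tilde{\mathcal B}. \tag{S3.2}$$

Here $\mathcal A,\tilde{\mathcal A}$ are compact sets of log-densities, and $\tilde{\mathcal B}$ is a compact set of log-curves from the second model.

Define linear functionals $l_j(h)=h(y_j)/\Delta(y_j)-h(y_1)/\Delta(y_1)$. They all vanish exactly when $h$ is a multiple of $\Delta$. For a non-empty compact set $\mathcal S$, maximize $l_1,l_2,\dots$ successively, and let $\operatorname{top}\mathcal S$ be the intersection of the nested sets of maximizers. This set is non-empty and lies on a line parallel to $\Delta$.

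The maximizers of a linear functional over a sum of sets are the sums of maximizers, and nested intersections of compact sets commute with sums. So $\operatorname{top}$ is additive. Two log-densities cannot differ by a non-zero multiple of the positive function $\Delta$, so $\operatorname{top}\mathcal A$ and $\operatorname{top}\tilde{\mathcal A}$ are single points. Applying $\operatorname{top}$ to (S3.2) now shows that $\tilde{\mathcal B}$ contains a translate of $\{\psi_{\theta_1},\psi_{\theta_2}\}$. Hence

$$\Delta=\tilde\psi_{\tilde\theta_1}-\tilde\psi_{\tilde\theta_2}\quad\text{for some }\tilde\theta_1,\tilde\theta_2\in\operatorname{supp}\tilde G .$$

Curves with different slopes cross. Since $\Delta>0$, we must have $\tilde\theta_j=(\tilde\alpha,\tilde\delta_j)$ with $\tilde\delta_1<\tilde\delta_2$. Integrating $\Delta$ from $y$ to $\infty$ and using $\psi(\infty)=\tilde\psi(\infty)=0$ gives

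$$\int_{\delta_1}^{\delta_2}\psi\{\alpha(y-\delta)\}\,d\delta=\int_{\tilde\delta_1}^{\tilde\delta_2}\tilde\psi\{\tilde\alpha(y-\delta)\}\,d\delta,\qquad y\in\mathbb R. \tag{S3.3}$$

*Step 2: the link and the support.* Fix $\theta_1$ and let $\delta_2\downarrow\delta_1$. At $y=0$, both integrands in (S3.3) are bounded away from $0$ and $-\infty$. The ratio $(\tilde\delta_2-\tilde\delta_1)/(\delta_2-\delta_1)$ therefore stays in a compact subset of $(0,\infty)$. Along a subsequence it converges to some $c>0$, and $\tilde\theta_1$ converges to some $(\alpha^*,\delta^*)$. Dividing (S3.3) by $\delta_2-\delta_1$ gives

$$\psi\{\alpha(y-\delta_1)\}=c\,\tilde\psi\{\alpha^*(y-\delta^*)\},\qquad y\in\mathbb R.$$

An increasing affine change in the argument of $\tilde\Psi$ acts on its parameters by a diffeomorphism. It preserves both $\tilde\Gamma$ and Assumption 4.1. After making this change, and enlarging $\Theta$ if necessary, we may assume $\tilde\psi=\psi/c$.

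Return to any pair from Step 1. Equation (S3.3) now says that Lebesgue measure on $\{\alpha\}\times[\delta_1,\delta_2]$ has the same transform as $c^{-1}$ times Lebesgue measure on $\{\tilde\alpha\}\times[\tilde\delta_1,\tilde\delta_2]$. By Lemma S2.1(a), $c=1$ and $\tilde\theta_j=\theta_j$.

Thus $\tilde\Psi=\Psi$ and $U\subset\operatorname{supp}\tilde G$. Both links now satisfy Assumption 4.2, so we can exchange the models to see that the supports agree. Assumption 4.1 then gives $\tilde U=U$.

*Step 3: the prior.* Let $\bar G=(G+\tilde G)/2$. The density $\rho=dG/d\bar G$ is continuous on $U$, with values in $(0,2)$. Fix $\theta\in U$, and choose $\theta_2\in U$ on the same slice with a larger $\delta$.

Put $\mathcal F^*=\mathcal F\cup\tilde{\mathcal F}$. By Fatou's lemma, the map

$$(f,\theta_1)\mapsto\int f\,\pi_{\theta_1}/\pi_{\theta_2}$$

is lower semicontinuous. It exceeds $1$ on the compact set $\mathcal F^*\times\{\theta\}$, and hence for all $f\in\mathcal F^*$ and all $\theta_1$ near $\theta$. For such $\theta_1$, the compact sets $\mathcal F^*\pi_{\theta_1}$ and $\mathcal F^*\pi_{\theta_2}$ are disjoint. Taking $\theta_1$ closer to $\theta$ if necessary, $\{\theta_1,\theta_2\}$ is also an edge.

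Apply Lemma S2.2 to $\bar G$. Along the resulting tilts, $G$ converges to a measure on $\{\theta_1,\theta_2\}$ with weights proportional to $\rho(\theta_j)$. Likewise, $\tilde G$ converges to one with weights proportional to $2-\rho(\theta_j)$. Evaluating (S3.1) on the set $\mathcal F^*\pi_{\theta_1}$ gives

$$\frac{\rho(\theta_1)}{\rho(\theta_1)+\rho(\theta_2)}=\frac{2-\rho(\theta_1)}{4-\rho(\theta_1)-\rho(\theta_2)},$$

so $\rho(\theta_1)=\rho(\theta_2)$. Therefore $\rho$ is constant near $\theta$. As $U$ is connected, $\rho$ is constant and $G=\tilde G$.

*Step 4: the intensity densities.* The moment generating function of $\{\log f_g(y_j)\}_{j\le k}$ is that of $\{\log q_g(y_j)\}_{j\le k}$ divided by that of $\{\log\pi_g(y_j)\}_{j\le k}$. It is the same in both models for every $k$, so $\Lambda=\tilde\Lambda$. ∎

## S4. Non-crossing curves

*Proof of Theorem 4.2.* Equality of the laws gives $\mathcal F\Pi=\tilde{\mathcal F}\tilde\Pi$. The maximal elements of this set in the pointwise order are exactly $\mathcal F\pi_{\max}$. Indeed, $f\pi\le f\pi_{\max}$ always, while $f\pi_{\max}\le f^*\pi$ implies $f\le f^*$, and hence $f=f^*$ and $\pi=\pi_{\max}$.

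The same holds for the second model. So $\tilde{\mathcal F}=u\mathcal F$ for $u=\pi_{\max}/\tilde\pi_{\max}$, and $u$ satisfies (4.2). In particular, $\mathcal F\Pi=\mathcal F(u\tilde\Pi)$.

Suppose $f\pi=\tilde f\tilde\pi$. Put $f_0=f$, $f_1=\tilde f/u$ and $\tilde\pi_0=\tilde\pi$. Keeping $\pi$ fixed, choose $f_{k+1}\in\mathcal F$ and $\tilde\pi_k\in\tilde\Pi$ recursively so that $f_k\pi=f_{k+1}u\tilde\pi_k$. Then

$$f_{k+1}=w_kf_k,\qquad w_k=\pi/(u\tilde\pi_k),$$

and any two of the $w_k$ are ordered. By Jensen's inequality,

$$\int w_kf_{k+1}=\int w_k^2f_k\ge\Big(\int w_kf_k\Big)^2=1=\int w_{k+1}f_{k+1}.$$

Since $f_{k+1}>0$ and the functions are continuous and ordered, $w_{k+1}\le w_k$. Thus $f_k(y)\le w_0(y)^kf_0(y)$ for all $k$ and $y$.

Compactness gives $\inf_kf_k(y)>0$, so $w_0(y)\ge1$ for every $y$. As $\int w_0f_0=1$, we conclude that $w_0\equiv1$, which is the claim.

Conversely, if $u$ satisfies (4.2), the pair $(uf_g,\pi_g/u)$ satisfies Assumption 2.1, has non-crossing curves and gives the same $q_g$. ∎

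*Proof of Proposition 4.1.* We use two facts about $P\sim\mathrm{DP}(b)$, writing $\mathbb E_b$ for expectation and $|b|$ for the mass of $b$. First, the posterior given a sample $y_1,\dots,y_k$ from $P$ is $\mathrm{DP}(b+\sum_j\varepsilon_{y_j})$ [4]. Second, for $w\ge0$ bounded on the support of $b$, the Cifarelli–Regazzini identity [1] states that

$$\mathbb E_b\Big(1+\int w\,dP\Big)^{-|b|}=\exp\Big\{-\int\log(1+w)\,db\Big\}.$$

Let $Z=\int e^{-y}dP$. For compactly supported $b$ with $|b|>\lambda$, this identity and Fubini's theorem give

$$N(b):=\int_0^\infty t^{\lambda-1}\exp\Big\{-\int\log(1+te^{-y})\,db\Big\}dt=\mathrm B(\lambda,|b|-\lambda)\,\mathbb E_bZ^{-\lambda},$$

where $\mathrm B$ is the beta function. Substituting $t=e^\delta$ and taking $b=a+\sum_j\varepsilon_{y_j}$,

$$\mathbb E\prod_{j=1}^k\pi(y_j)=\frac{N(b)}{N(a)}=\mathbb E(S^k)\,\frac{\mathbb E_a(Z^{-\lambda}\mid y_1,\dots,y_k)}{\mathbb E_aZ^{-\lambda}}.$$

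Multiplying by the measure $\mathbb E_aP^{\otimes k}$ gives $\mathbb E(\pi P)^{\otimes k}=\mathbb E(S\tilde P)^{\otimes k}$ for every $k$. These moment measures determine the law of a random measure of mass at most one. ∎

## S5. The asymptotic distribution of the estimator

In this section $y_1,y_2,\dots$ denotes a sequence that is i.i.d. from $f$, given $f\sim\Lambda$. For a continuous function $a$ on $\Theta$, put

$$K_a(y_1,\dots,y_k)=\int_\Theta\prod_{j\le k}\pi_\theta(y_j)\,a(\theta)\,d\theta .$$

**Lemma S5.1.** Suppose Assumption 5.1 holds. Let $a,b$ be continuous on $\Theta$, with $b>0$. If $R_k=(K_a/K_b)(y_1,\dots,y_k)$, $k\ge0$, is a martingale in the filtration of $(y_k)$, then $a/b$ is constant.

*Proof.* After adding a multiple of $b$ to $a$ and rescaling, we may assume that both are positive probability densities. Then $R_0=1$, and $R_k$ lies between the extreme values of $a/b$. So $R_k$ converges almost surely and in $L^1$.

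The limit is invariant under finite permutations of the $y_j$. By the Hewitt–Savage law, applied given $f$, it equals $\varphi(f)$ for a bounded positive function $\varphi$ with $\int\varphi\,d\Lambda=1$. Hence $R_k=\mathbb E\{\varphi(f)\mid y_1,\dots,y_k\}$, that is,

$$K_a(y_1,\dots,y_k)\int\prod_jf(y_j)\,d\Lambda=K_b(y_1,\dots,y_k)\int\prod_jf(y_j)\,\varphi(f)\,d\Lambda .$$

This holds almost everywhere, and so everywhere by continuity.

The two sides are the mixed moments of $q(y_1),\dots,q(y_k)$ under the models $(\Psi,a,\Lambda)$ and $(\Psi,b,\varphi\Lambda)$. These variables are bounded, so the two laws of $q$ agree. Theorem 4.1 gives $a=b$. ∎

*Proof of Theorem 5.1.* Constants denoted by $C$ do not depend on $g,m,n,p$ or $\eta$.

*Bounds.* We have $1/\bar\pi_\eta\le\prod_jW(y_j)$, and the first two $\eta$-derivatives of $\bar\pi_\eta$ are bounded by $C\bar\pi_\eta$. So $h_m$ and its first two derivatives are bounded by $C\prod_{j\le k+1}W(y_j)$. This envelope has second moment at most $CB^m$. As $\sum_mB^m/m!<\infty$,

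$$\mathbb E\sup_\eta\big(\|V_g\|^2+\|\nabla V_g\|^2+\|\nabla^2V_g\|^2\big)\le C .$$

Let $v_g=\mathbb E(V_g\mid\theta_g)$. The $v_g$ are independent and uniformly bounded in norm. Given $\theta_g$, each $V_{gm}$ is a U-statistic of order at most $m$ in i.i.d. data. Its variance is at most $m/n$ times the second moment of its kernel [8]. Therefore

$$\mathbb E\|V_g-v_g\|^2\le C/n. \tag{S5.1}$$

*Uniform convergence.* It follows that $\mathbb E\|H-\mathbb EH\|^2\le C(n^{-1}+p^{-1})$, whatever the dependence between rows of $Y$. The same holds for $\nabla H$.

If $f_j\to f$ in $\mathcal F$, Scheffé's lemma and Assumption 5.1(iv) give $\int W|f_j-f|\to0$. The expectations of $h_m$ and $\nabla h_m$, with or without conditioning on $\theta_g$, are thus continuous in $f$. By Assumption 5.1(ii), $\mathbb EH\to\bar H$ and $\mathbb E\nabla H\to\nabla\bar H$ in $\ell^2$, where

$$\bar H_m(\eta)=\frac1{\sqrt{m!}}\,\mathbb E\Big[\prod_{j\le k}I(y_j\le t_j)\{R_{k+1}(\eta)-R_k(\eta)\}\Big],\qquad R_k(\eta)=\frac{\bar\pi_{\eta_0}(y_1,\dots,y_k)}{\bar\pi_\eta(y_1,\dots,y_k)}.$$

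The Lipschitz constants of $H$ and $\nabla H$ are $O_P(1)$. Hence $H\to\bar H$ and $\nabla H\to\nabla\bar H$ uniformly on $\mathcal H$, in probability.

*Identification and rank.* If $\bar H(\eta)=0$, then $R_k(\eta)$ is a martingale, because rational orthants determine finite signed measures. Lemma S5.1 gives $\gamma_\eta=\gamma_{\eta_0}$, so $\eta=\eta_0$. Since $\bar H(\eta_0)=0$ and $\mathcal H$ is compact, $\hat\eta\to\eta_0$ in probability.

Let $D=\nabla\bar H(\eta_0):\mathbb R^d\to\ell^2$. The derivative of $R_k$ at $\eta_0$ in the direction $x$ is $-K_a/K_b$, with $a=x^{T}\nabla\gamma_{\eta_0}$ and $b=\gamma_{\eta_0}$. If $Dx=0$, this derivative is a martingale, so $a$ is a multiple of $b$ by Lemma S5.1. Since $\int a=0$, we get $a=0$ and then $x=0$. Thus $D^*D$ is invertible.

*Limit law.* At $\eta_0$ we have $\mathbb E(V_g\mid Y)=0$. Also $\mathbb E(v_g\mid Y)=\mathbb Ev_g=0$, because $\theta_g$ is independent of $Y$. Given $Y$, the differences $V_g-v_g$ are therefore independent and centered. By (S5.1),

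$$p^{1/2}H(\eta_0)=p^{-1/2}\sum_gv_g(\eta_0)+O_P(n^{-1/2}),$$

and the right side is $O_P(1)$.

With probability tending to one, $\nabla H(\hat\eta)^*H(\hat\eta)=0$. Substituting $H(\hat\eta)=H(\eta_0)+\{D+o_P(1)\}(\hat\eta-\eta_0)$ gives

$$p^{1/2}(\hat\eta-\eta_0)=-(D^*D)^{-1}D^*\,p^{-1/2}\sum_gv_g(\eta_0)+o_P(1).$$

Let $v(f,\theta)\in\ell^2$ have entries $\mathbb Eh_m(\eta_0)/\sqrt{m!}$, computed under the density $f$ and curve $\pi_\theta$. Then $v_g(\eta_0)$ is the truncation of $v(f_g,\theta_g)$ to $M$ coordinates, and the truncation error tends to zero uniformly. Put $\zeta=(D^*D)^{-1}D^*v$. The summands above are independent, centered and bounded, and their average covariance converges to

$$\Sigma=\iint\zeta(f,\theta)\zeta(f,\theta)^{T}\gamma_{\eta_0}(\theta)\,d\theta\,\Lambda(df). \tag{S5.2}$$

The Lindeberg–Feller theorem completes the proof. ∎

## S6. Proofs of the corollaries

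*Proof of Corollary 6.1.* Let $S(\eta)$ be $\hat S$ with $\eta$ in place of $\hat\eta$. Given $Y$, each entry of $S(\eta_0)$ is an average of $p$ independent terms, and $\mathbb E\{S(\eta_0)\mid Y\}=p^{-1}Y^{T}Y$. These terms have uniformly bounded second moments by Assumption 5.1(iv). Hence

$$\mathbb E\|S(\eta_0)-p^{-1}Y^{T}Y\|_F^2\le Cn^2/p .$$

The derivative bound in Section S5 gives $\mathbb E\sup_\eta\|\nabla S_{ij}(\eta)\|^2\le C$. So $n^{-1}\|\hat S-S(\eta_0)\|_F=O_P(\|\hat\eta-\eta_0\|)$, and Theorem 5.1 finishes the proof. ∎

*Proof of Corollary 6.2.* On the $\alpha$-range of $\Theta$ we have $e^{-\alpha y}\le CW(y)$. Given $\theta_g$, the law of large numbers therefore gives

$$\hat\mu_g(\alpha)\to\mu_g(\alpha)=\int yq_g+\Big(1-\int q_g\Big)\frac{\int ye^{-\alpha y}q_g}{\int e^{-\alpha y}q_g}.$$

The function $\mu_g$ is continuous and strictly decreasing, since its derivative is a negative multiple of a positive variance. Each $\hat\mu_g$ is non-increasing, so the convergence is uniform.

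For the logistic link, $f_g-q_g=e^{\alpha_g\delta_g}e^{-\alpha_gy}q_g$. This gives $\mu_g(\alpha_g)=\int yf_g$.

The prior density is positive and continuous, so Theorem 5.1 implies that $\hat a_1,\hat a_2$ converge in probability to the true quantiles $a_1,a_2$. The endpoints of the interval converge to $\mu_g(a_2)$ and $\mu_g(a_1)$. Since $\alpha_g$ has no atoms, the coverage probability tends to $\mathbb P(a_1\le\alpha_g\le a_2)=1-\tau$. ∎
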